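# A level-set proof of the element-wise complexity bounds for heterogeneous sets

Claude

*Autonomous unpublished manuscript*

**Abstract**
Reeve, Kabán and Bootkrajang bounded the Gaussian and Rademacher widths of the low-complexity part of a convex union of sets. We prove their theorem from first principles, with smaller constants. Earlier proofs of such bounds import Gaussian concentration with its optimal constant, and that inequality carries almost all of the difficulty. We obtain what is needed by enclosing a level set in an interval and integrating the length of that interval. The proof quotes no concentration or functional inequality, and it uses no smoothing, interpolation or limiting argument. We also show how to dispense with the covering step in two applications, to random projections and to ensemble learning.

**Keywords** Heterogeneous sets · Gaussian width · Rademacher width · Infimum convolution

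## 1 Introduction

Let $\mathbb S=(\mathbb S_j)_{j\in[m]}$ be a sequence of non-empty bounded subsets of a Euclidean space. Its *convex union* is

$$\overline{\mathbb S}:=\operatorname{conv}\Big(\bigcup_{j\in[m]}\mathbb S_j\Big).$$

Such sets model data built from components of different dimensions, and ensembles whose members come from classes of different capacities. The width of $\overline{\mathbb S}$ is at least that of its widest component. It therefore says little about a point that gives this component only a small weight.

Reeve, Kabán and Bootkrajang (2024) instead charge each point the weighted average of the widths of the components it uses. Their central result, Theorem 1, concerns components of Euclidean radius at most $b$. It states that the points charged less than $\kappa$ form a set of Gaussian width at most

$$\kappa+b\big(\sqrt{2\log m}+\sqrt{\pi/2}\big). \tag{1}$$

For components in $[-r,r]^n$, it gives the same bound for Rademacher widths, with $r\sqrt n$ in place of $b$. Their guarantees for random projections and for ensembles all rest on this theorem. Our purpose is to give it a short proof with nothing left to a citation.

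### 1.1 Related work

Reeve et al. (2024) apply the Borell-TIS inequality or McDiarmid's inequality to each component. A lemma on mixture processes then takes a union bound and integrates the tail. The same scheme gives bounds in terms of the widest component in Maurer et al. (2014) and Golowich et al. (2018). Weighted averages of Rademacher widths appeared earlier in the deep boosting bounds of Cortes et al. (2014).

The substantial step in this scheme is Gaussian concentration. We reach it through an infimum-convolution inequality, Lemma 1 below, whose statement is known. It is the dual form, due to Bobkov and Götze (1999), of the transport inequality of Talagrand (1996). It is also a form of the functional Urysohn inequality (Klartag and Milman 2005; Rotem 2012). The idea of proving concentration by tensorising an infimum-convolution inequality is due to Maurey (1991).

Our other two ingredients are standard. Lemma 2 is the two-point case of the bounded differences argument (McDiarmid 1989). Bounding a maximum by a sum of exponentials is a textbook device (Boucheron et al. 2013, Sect. 2.5).

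### 1.2 Contributions

- We give a direct proof of the one-dimensional case of Lemma 1. After a suitable parametrisation of the levels, the hypothesis itself supplies the endpoints of an interval containing each level set. We are not aware of an earlier appearance of this proof.
- We deduce both parts of the theorem of Reeve et al., without the term $\sqrt{\pi/2}$ in (1). The whole proof is in Sect. 2.
- We derive a norm preservation bound and a generalisation bound without splitting the convex union by complexity. This removes a logarithmic term from each.

## 2 Theory

Throughout, $g$ is a standard Gaussian vector and $\gamma$ is a vector of independent uniform signs. The Gaussian and Rademacher widths of a bounded set $S$ are

$$\mathfrak G(S):=\mathbb E\sup_{s\in S}\langle s,g\rangle,\qquad \mathfrak R(S):=\mathbb E\sup_{s\in S}\langle s,\gamma\rangle,$$

with $\sup\emptyset=-\infty$. We write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$, and $\varphi(y):=e^{-y^2/2}/\sqrt{2\pi}$.

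### 2.1 Exponential moments

**Lemma 1** *(Gaussian vectors) Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and let $h:\mathbb R^d\to\mathbb R$ be Borel, with*

$$h(x)\le f(y)+\tfrac12\|x-y\|_2^2\qquad\text{for all }x,y\in\mathbb R^d.$$

*Then $\log\mathbb E\,e^{h(g)}\le\mathbb E f(g)$.*

*Proof* Let $d=1$ and put $v(x):=h(x)-x^2/2$. The hypothesis becomes

$$v(x)+xy\le f(y)+y^2/2. \tag{2}$$

Taking $y=0$ shows that $v$ is bounded above. By subtracting the same constant from $h$ and $f$, we may assume that $\sup v=0$.

For $y>0$, consider the non-empty set $A_y:=\{x: v(x)>-y^2/2\}$. By (2) at $y$ and at $-y$, every $x\in A_y$ satisfies

$$-f(-y)-y^2\;\le\; xy\;\le\; f(y)+y^2 .$$

Hence $y\,|A_y|\le f(y)+f(-y)+2y^2$. Integrate $e^v$ by its level sets and substitute $t=e^{-y^2/2}$:

$$\mathbb E\,e^{h(g)}=\frac1{\sqrt{2\pi}}\int_0^1\big|\{e^v>t\}\big|\,dt=\int_0^\infty y\,|A_y|\,\varphi(y)\,dy\;\le\;\mathbb E f(g)+\mathbb E g^2 .$$

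The right-hand side is $1+\mathbb Ef(g)\le e^{\mathbb Ef(g)}$, which settles the case $d=1$.

For $d>1$ and $x,y\in\mathbb R^{d-1}$, put $H(x):=\log\mathbb E\,e^{h(x,g_d)}$ and $F(y):=\mathbb E f(y,g_d)$. The case $d=1$, applied to $h(x,\cdot)$ and $f(y,\cdot)+\frac12\|x-y\|_2^2$, gives

$$H(x)\le F(y)+\tfrac12\|x-y\|_2^2 .$$

Here $H$ is real-valued and Borel, and $F$ is Lipschitz. By induction the lemma holds for $(H,F)$, and by Fubini's theorem this is the claim for $(h,f)$. □

**Lemma 2** *(Random signs) Suppose that $f:\{-1,1\}^n\to\mathbb R$ changes by at most $2a$ when one coordinate is flipped. Then $\log\mathbb E\,e^{f(\gamma)}\le\mathbb Ef(\gamma)+na^2/2$.*

*Proof* Write $f(x,\pm1)=F(x)\pm D(x)$, so that $|D|\le a$. Averaging $e^f$ over the last sign gives $e^F\cosh D\le e^{F+a^2/2}$. The function $F$ has the same mean as $f$ and satisfies the same hypothesis in $n-1$ variables. Repeat $n$ times. □

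### 2.2 Subsets of bounded element-wise complexity

**Definition 1** *(Reeve et al. 2024)* For $s\in\overline{\mathbb S}$, let

$$\mathfrak G_{\mathbb S}(s):=\inf\sum_t\alpha_t\,\mathfrak G(\mathbb S_{j_t}),$$

where the infimum runs over all finite convex combinations $s=\sum_t\alpha_ts_t$ with $s_t\in\mathbb S_{j_t}$. Define $\mathfrak R_{\mathbb S}(s)$ in the same way from the Rademacher widths.

The following is Theorem 1 of Reeve et al. (2024), with the same hypotheses and a smaller bound.

**Theorem 1** *(Element-wise complexity bounds) Let $\kappa>0$. If $\mathbb S_j\subseteq\{s\in\mathbb R^d:\|s\|_2\le b\}$ for all $j\in[m]$, then*

$$\mathfrak G\big(\{s\in\overline{\mathbb S}:\mathfrak G_{\mathbb S}(s)<\kappa\}\big)\le\kappa+b\sqrt{2\log m}.$$

*If $\mathbb S_j\subseteq[-r,r]^n$ for all $j\in[m]$, then*

$$\mathfrak R\big(\{s\in\overline{\mathbb S}:\mathfrak R_{\mathbb S}(s)<\kappa\}\big)\le\kappa+r\sqrt{2n\log m}.$$

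*Proof* Let $(\xi,c,\sigma)$ stand for $(g,\mathfrak G_{\mathbb S},b)$ in the first case and for $(\gamma,\mathfrak R_{\mathbb S},r\sqrt n)$ in the second. Put

$$Z_j(x):=\sup_{s\in\mathbb S_j}\langle s,x\rangle,\qquad \mu_j:=\mathbb EZ_j(\xi),\qquad M:=\max_{j\in[m]}\{Z_j(\xi)-\mu_j\}.$$

Every convex combination $s=\sum_t\alpha_ts_t$ with $s_t\in\mathbb S_{j_t}$ satisfies $\langle s,\xi\rangle\le\sum_t\alpha_t\mu_{j_t}+M$. Thus

$$\langle s,\xi\rangle\le c(s)+M\qquad\text{for all }s\in\overline{\mathbb S}, \tag{3}$$

and it suffices to bound $\mathbb EM$.

Fix $\lambda>0$. In the Gaussian case $Z_j$ is $b$-Lipschitz, and $\lambda b\|x-y\|_2\le\frac12\lambda^2b^2+\frac12\|x-y\|_2^2$. So Lemma 1 applies with $f=\lambda Z_j$ and $h=\lambda Z_j-\lambda^2b^2/2$. In the Rademacher case, Lemma 2 applies with $f=\lambda Z_j$ and $a=\lambda r$. In either case, Jensen's inequality gives

$$e^{\lambda\mathbb EM}\le\sum_{j\in[m]}\mathbb E\,e^{\lambda(Z_j(\xi)-\mu_j)}\le m\,e^{\lambda^2\sigma^2/2}. \tag{4}$$

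Therefore

$$\mathbb EM\le\inf_{\lambda>0}\Big\{\frac{\log m}{\lambda}+\frac{\lambda\sigma^2}{2}\Big\}=\sigma\sqrt{2\log m}. \tag{5}$$

Together with (3), this proves both bounds. □

Since $[-r,r]^n$ has Euclidean radius $r\sqrt n$, the second bound also holds for Gaussian widths.

The proof of the main theorem is now complete. The next two sections are applications, and the results quoted in them play no part in the argument above.

## 3 Dimension reduction without a covering

Reeve et al. (2024) split $\overline{\mathbb S}$ into layers of nearly constant complexity and take a union bound over the layers. Because (3) holds at all complexities at once, one rescaled set is enough.

Let $R$ be a $k\times d$ random matrix with independent rows $R_i$. Assume that $\mathbb E\langle R_i,z\rangle^2=1$ and $\mathbb E\exp(\langle R_i,z\rangle^2/K^2)\le2$ for every unit vector $z$. Write $\Delta(s):=\big|\|Rs\|_2-\sqrt k\|s\|_2\big|$. We use the same matrix deviation inequality as Reeve et al.

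**Lemma 3** (Liaw et al. 2017, Theorem 1.4) *There is a universal constant $C$ such that, for every non-empty bounded $T\subset\mathbb R^d$ and every $u\ge1$, with probability at least $1-e^{-u^2}$,*

$$\sup_{t\in T}\Delta(t)\le CK^2\Big(\mathfrak G(T)+u\sup_{t\in T}\|t\|_2\Big).$$

**Theorem 2** *(Norm preservation) Suppose that each $\mathbb S_j$ lies in the centred Euclidean ball of radius $b>0$ in $\mathbb R^d$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $s\in\overline{\mathbb S}$ satisfies*

$$\Delta(s)\le2CK^2\Big(\mathfrak G_{\mathbb S}(s)+2b\sqrt{\log(m/\delta)+2}\Big).$$

*Proof* Put $u:=\sqrt{\log(e/\delta)}$ and $a:=b\sqrt{2\log(m+1)}+bu$, and let

$$T:=\Big\{\frac{s}{\mathfrak G_{\mathbb S}(s)+a}:s\in\overline{\mathbb S}\Big\}.$$

Since $\mathfrak G_{\mathbb S}\ge0$, the points of $T$ have norm at most $b/a$, and (3) gives $\mathfrak G(T)\le1+\mathbb E\max\{M,0\}/a$. Applying (5) with the additional component $\{0\}$ gives $\mathbb E\max\{M,0\}\le b\sqrt{2\log(m+1)}$. The bracket in Lemma 3 is therefore at most $2$.

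As $\Delta$ is positively homogeneous, with probability at least $1-\delta$ we have $\Delta(s)\le2CK^2(\mathfrak G_{\mathbb S}(s)+a)$ throughout $\overline{\mathbb S}$. Finally, by the Cauchy-Schwarz inequality,

$$a\le b\sqrt{3\log(e(m+1)/\delta)}\le2b\sqrt{\log(m/\delta)+2}.\qquad\square$$

Up to the value of the unspecified universal constant, this implies Theorem 2 of Reeve et al. (2024). Their bound has an additional factor $\lceil\max_j\mathfrak G(\mathbb S_j)/b\rceil$ inside the logarithm.

## 4 Learning without a covering

Let $\mathcal H_1,\dots,\mathcal H_m$ be non-empty classes of measurable functions from $\mathcal X$ to $[-\beta,\beta]$, with convex union $\overline{\mathcal H}$. Let $(X_i,Y_i)_{i\in[n]}$ be an i.i.d. sample, independent of $\gamma$. Let the loss $\mathcal L:\mathbb R\times\mathcal Y\to[0,B]$ be $\Lambda$-Lipschitz in its first argument. As usual, suprema over function classes are assumed measurable.

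Write $\ell_i(f):=\mathcal L(f(X_i),Y_i)$, so that the risk is $\mathcal E(f):=\mathbb E\ell_1(f)$ and the empirical risk is $\hat{\mathcal E}(f):=\frac1n\sum_i\ell_i(f)$. The Rademacher width of $\mathcal H_j$ is $\mathbb EV_j$, where

$$V_j:=\sup_{h\in\mathcal H_j}\frac1n\sum_{i\in[n]}\gamma_ih(X_i).$$

Let $c(f)$ be the element-wise complexity formed from these widths as in Definition 1.

We quote two standard results.

- *Bounded differences* (McDiarmid 1989). Suppose that a function $V$ of $n$ independent variables changes by at most $\eta$ when one variable is replaced. Then $\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\lambda^2n\eta^2/8$. Consequently $V\le\mathbb EV+\eta\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
- *Contraction with an offset* (Meir and Zhang 2003). For bounded $U\subset\mathbb R^{n+1}$ and $\Lambda$-Lipschitz functions $\psi_i:\mathbb R\to\mathbb R$,
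$$\mathbb E\sup_{u\in U}\Big\{u_0+\sum_{i\in[n]}\gamma_i\psi_i(u_i)\Big\}\le\mathbb E\sup_{u\in U}\Big\{u_0+\Lambda\sum_{i\in[n]}\gamma_iu_i\Big\}.$$

**Theorem 3** *(Heterogeneous ensembles) Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\overline{\mathcal H}$ satisfies*

$$\mathcal E(f)-\hat{\mathcal E}(f)\le2\Lambda\,c(f)+2\Lambda\beta\sqrt{\frac{2\log m}{n}}+B\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof* Let $\Phi:=\sup_f\{\mathcal E(f)-\hat{\mathcal E}(f)-2\Lambda c(f)\}$, and let $\ell_i'$ be the losses on an independent copy of the sample. Since $c(f)$ is not random, symmetrisation and contraction give

$$\begin{aligned}
\mathbb E\Phi&\le\mathbb E\sup_f\Big\{\frac1n\sum_i\gamma_i\big(\ell_i'(f)-\ell_i(f)\big)-2\Lambda c(f)\Big\}\\
&\le2\,\mathbb E\sup_f\Big\{\frac1n\sum_i\gamma_i\ell_i(f)-\Lambda c(f)\Big\}\\
&\le2\Lambda\,\mathbb E\sup_f\Big\{\frac1n\sum_i\gamma_if(X_i)-c(f)\Big\}
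\;\le\;2\Lambda\,\mathbb E\max_{j\in[m]}\{V_j-\mathbb EV_j\}.
\end{aligned}$$

The last step is the averaging argument that gave (3).

Replacing one pair $(\gamma_i,X_i)$ changes $V_j$ by at most $2\beta/n$. Hence (4) and (5) hold for the variables $V_j$ with $\sigma=\beta/\sqrt n$, and $\mathbb E\Phi\le2\Lambda\beta\sqrt{2(\log m)/n}$. Replacing one observation changes $\Phi$ by at most $B/n$, so the bounded differences inequality completes the proof. □

This implies the first inequality in Theorem 3 of Reeve et al. (2024), and removes the $\log n$ from its confidence term. We do not reprove their second, sample-dependent inequality or their multi-output bound.

## 5 Relation to previous work and discussion

Theorem 1 is quick to prove if Gaussian concentration may be quoted. The next remark shows why a comparison of proofs should count the cost of that quotation.

**Remark 1** *(The bound (1) contains the optimal concentration exponent)* Let $S\subset\mathbb R^d$ have radius at most $b$, and put $W:=\sup_{s\in S}\langle s,g\rangle-\mathfrak G(S)$. Place $m$ copies of $S$ in orthogonal blocks of $\mathbb R^{md}$. Every point of their convex union has complexity $\mathfrak G(S)$. Letting $\kappa\downarrow\mathfrak G(S)$ in (1) gives, for independent copies $W_j$ of $W$,

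$$\mathbb E\max_{j\in[m]}W_j\le b\big(\sqrt{2\log m}+\sqrt{\pi/2}\big).$$

Let $t>0$ with $p:=\mathbb P(W>t)>0$. Select the first of $W_1,\dots,W_{m-1}$ to exceed $t$, or select $W_m$ if none does. Since $\mathbb EW_m=0$, the selected variable has mean at least $t(1-(1-p)^{m-1})$. For $m=1+\lceil p^{-1}\log(1/p)\rceil$, this is at least $t(1-p)$. Hence

$$t\le(1+o(1))\,b\sqrt{2\log(1/p)}\qquad\text{as }p\to0,$$

uniformly in $S$ and $d$. This is the Borell-TIS bound to leading order.

In particular, the short rotation argument of Maurey and Pisier (Pisier 1986) does not yield (1), since it loses a factor $\pi/2$. The table lists the usual routes that do reach the optimal constant.

| Route | What it requires |
|---|---|
| Entropy method, as in Boucheron et al. (2013), the source used by Reeve et al. | Tensorisation of entropy, a two-point logarithmic Sobolev inequality, the central limit theorem, smoothing and Herbst's differential inequality |
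| Covariance identity (Bobkov et al. 2001; Bandeira et al. 2026, Theorem 13.9) | Smoothing, Gaussian interpolation, integration by parts and a differential inequality |
| Transport (Talagrand 1996; Bobkov and Götze 1999) | The monotone transport map and its derivative, integration by parts, tensorisation and entropy duality |
| Prékopa-Leindler (Maurey 1991; Bobkov and Ledoux 2000) | Level sets, the one-dimensional Brunn-Minkowski inequality and induction, followed by a choice of three functions and a limit in the interpolation parameter |
| Sect. 2 | Level sets, the length of an interval and induction |

The Prékopa-Leindler route is the closest to ours. The classical proof of that inequality also normalises a supremum, integrates over level sets on the line, and inducts on the dimension. We apply this pattern directly to the inequality that the route obtains only in the limit. Only one function then has level sets to be measured, and no sums of sets arise.

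The argument closes because of the choice of level $e^{-y^2/2}$. The hypothesis bounds $y\,|A_y|$, and the change of variable supplies exactly the factor $y$, together with the Gaussian density. Every inequality in the integration is an equality for $f(y)=ay$ and $h(x)=ax-a^2/2$, which is why no constant is lost.

The coefficient of $b\sqrt{\log m}$ in Theorem 1 cannot be lowered. For $\mathbb S_j=\{be_j\}\subset\mathbb R^m$, every element has complexity zero, while $\mathfrak G(\overline{\mathbb S})=b\,\mathbb E\max_jg_j\sim b\sqrt{2\log m}$.

## 6 Conclusions

The element-wise complexity bounds follow from one level-set integral, a two-point estimate, induction on the dimension and Jensen's inequality. The resulting proof is self-contained and improves the original constants. The pointwise inequality (3) also replaces the covering of the convex union in the two applications considered here.
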